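# Agnostic Gradient Learning with Smoothed Inputs: a Fourth-Root Law in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to learn the gradient of a regression function on $\mathbb R^n$ when no source condition holds. The outputs are bounded. The input law is an unknown mixture of densities $e^{-V}$ with $\|\nabla^2V\|\le1$, for example an arbitrary law perturbed by standard Gaussian noise. The regression function is only assumed to lie within $\varepsilon$, in a first order Sobolev norm, of the unit ball of a reproducing kernel Hilbert space with a bounded, twice differentiable feature map.

For $e^{-n}\le\varepsilon\le1/2$, a one-pass kernel iteration learns the gradient with error $O(\varepsilon(n\log(1/\varepsilon))^{1/4})$. Its sample size is polynomial in $n$, $1/\varepsilon$ and a bound on the Laplacian of the feature map. In the worst case over kernels and input laws, no algorithm achieves a smaller order, whatever the sample size. With $n^a$ observations, the factor $n^{1/4}$ remains necessary for a single density $e^{-V}$ that is an $O_a(1)$-Lipschitz image of a Gaussian. Individual partial derivatives, which suffice for ranking variables, are learned with a factor independent of $n$.

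*Keywords:* gradient learning, agnostic learning, approximation factor, reproducing kernel Hilbert spaces, sharp thresholds

*2020 MSC:* 62G08, 68Q32, 62C20

## 1. Introduction and Learning Algorithm

Norms of partial derivatives of a regression function measure the relevance of its variables. Mukherjee and Zhou [14] proposed to learn these derivatives with a kernel method. Gradient descent and manifold versions followed in [5, 13]. Their learning rates deteriorate with the dimension, while the intended applications have a large dimension and a small sample. Guo [6] therefore sought rates whose power index does not depend on the dimension.

The analysis in [6] assumes a source condition: the gradient lies in the range of the integral operator of the kernel. The dimension-independent rates in [8, 11] assume a similar condition on the regression function itself. For Hölder classes, as in [9], the power index again depends on the dimension. A source condition is a strong assumption in variable selection. For example, functions in the space of a Gaussian kernel are analytic and vanish at infinity, so no nonzero function in that space has an irrelevant variable.

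We ask what can be learned when the model is only approximately right. For function values the answer is classical: least squares approaches the best error in the model. It gives no such guarantee for gradients, because a small oscillating function can have a large gradient. One can instead integrate by parts, as in average derivative estimation [7, 3], but this brings in the logarithmic gradient of the unknown input density. That vector field has typical length $\sqrt n$, and estimating it is another nonparametric problem in $n$ variables.

The quantity of interest is the *approximation factor*, the ratio between the error that can be achieved and the best error in the model. Optimal factors are known in density estimation [2] and for projected fixed-point equations [12]. We determine the order of this factor for gradient learning with smoothed inputs. It is $n^{1/4}$, times the fourth root of a logarithm of the accuracy. We have found no earlier bounds on its growth with $n$.

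Let $\rho$ be a Borel probability measure on $\mathbb R^n\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, also for vector fields. We assume that $f_\rho$ has a weak gradient with $\|\nabla f_\rho\|_\rho<\infty$.

Fix a set $I\subset\{1,\dots,n\}$ of $k\ge1$ variables. Let $\nabla_I$ and $\Delta_I$ be the gradient and the Laplacian in these variables, and put
$$\|u\|_I^2=\|u\|_\rho^2+\|\nabla_Iu\|_\rho^2 .$$

Let $K$ be a positive semidefinite kernel on $\mathbb R^n$, with reproducing kernel Hilbert space $\mathcal H_K$. We suppose that $x\mapsto K_x=K(x,\cdot)$ is a $C^2$ map into $\mathcal H_K$, that its first derivatives are square integrable with respect to $\rho_X$, and that
$$K(x,x)\le1,\qquad \int\|\Delta_IK_x\|_K^2\,d\rho_X(x)\le b^2 .\tag{1.1}$$
Then $\langle F,\Delta_IK_x\rangle_K=\Delta_IF(x)$ for $F\in\mathcal H_K$. The approximation error is
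$$\mathcal A_I=\inf_{\|F\|_K\le1}\|f_\rho-F\|_I .$$
We write $\mathcal A$ when $I=\{1,\dots,n\}$. A ball of larger radius is treated by rescaling the outputs.

Choose a tolerance $0<\eta\le1/2$ and set
$$\ell=\log\frac1\eta,\qquad \lambda=12\sqrt{\ell\max\{k,\ell\}},\qquad \gamma=\frac1{2(\lambda+b)\sqrt m}.\tag{1.2}$$
Note that $\lambda\ge9\sqrt k$. For a sample $\mathbf z=\{(x_t,y_t)\}_{t=1}^m$ drawn independently from $\rho$, the learning algorithm starts from $F_1=0$ and computes
$$F_{t+1}=P\Big(F_t+\gamma\,(y_t-F_t(x_t))\,(\lambda K_{x_t}-\Delta_IK_{x_t})\Big),\qquad F^{\mathbf z}=\frac1m\sum_{t=1}^mF_t .\tag{1.3}$$
Here $PF=F/\max\{1,\|F\|_K\}$. The estimate of $\nabla_If_\rho$ is $\nabla_IF^{\mathbf z}$. The algorithm needs $O(m^2)$ evaluations of the kernel and its Laplacians. It uses neither close pairs of inputs nor a density estimate.

## 2. Main Results

**Definition 1.** *The measure $\rho_X$ is regular if it is a mixture of probability densities $e^{-V}$ on $\mathbb R^n$, where each $V$ is $C^2$ and $\|\nabla^2V(x)\|\le1$ in operator norm for all $x$.*

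Throughout, $g$ denotes a standard Gaussian vector. The law of $\theta+g$ is regular for every random vector $\theta$ independent of $g$. So is a single density $e^{-V}$ as above, which need not be log-concave. Any other bound on the Hessian reduces to $1$ by a change of scale.

**Theorem 1.** *If $\rho_X$ is regular and (1.1) holds, then*
$$\mathbb E\|F^{\mathbf z}-f_\rho\|_I^2\le25\lambda\,(\mathcal A_I^2+\eta^2)+\frac{8(\lambda+b)}{\sqrt m}.$$

For any estimator $\vec f^{\,\mathbf z}$ of the whole gradient, write
$$\operatorname{Err}(\vec f^{\,\mathbf z},\rho)=\big(\mathbb E\|\vec f^{\,\mathbf z}-\nabla f_\rho\|_\rho^2\big)^{1/2}.$$
In the next three statements $I=\{1,\dots,n\}$.

**Corollary 1.** *Let $\rho_X$ be regular, let (1.1) hold with $b=20n$, and suppose $\mathcal A\le\varepsilon$, where $e^{-n}\le\varepsilon\le1/2$. If $\eta=\varepsilon$ and $m\ge n/\varepsilon^4$, then*
$$\operatorname{Err}(\nabla F^{\mathbf z},\rho)\le31\,\varepsilon\,\big(n\log(1/\varepsilon)\big)^{1/4}.$$

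This order cannot be improved by another algorithm or by more data. In the lower bounds, an estimator may be randomized and may return any vector field.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $n,m\ge1$ and $e^{-n}\le\varepsilon\le1/2$, there is a kernel $K$ such that every estimator satisfies*
$$\operatorname{Err}(\vec f^{\,\mathbf z},\rho)\ge c\,\varepsilon\,\big(n\log(1/\varepsilon)\big)^{1/4}$$
*for some $\rho$ for which $\mathcal A\le\varepsilon$, (1.1) holds with $b=20n$, and $\rho_X$ is the law of $\theta+g$ for a bounded random vector $\theta$.*

The input laws in Theorem 2 have many separated clusters, and their extent grows with $m$. One might expect an isoperimetric inequality to remove the obstruction. For polynomial sample sizes we show that it does not.

**Theorem 3.** *For every integer $a\ge1$ there are constants $c_a,C_a>0$ with the following property. For $n\ge C_a$, $m\le n^a$ and $0<\varepsilon\le1$, there is a kernel $K$ with $K(x,x)\le1$ and $\|\Delta K_x\|_K\le n$ for all $x$, such that every estimator satisfies*
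$$\operatorname{Err}(\vec f^{\,\mathbf z},\rho)\ge c_a\,n^{1/4}\varepsilon$$
*for some $\rho$ with these properties:*

1. *$\mathcal A\le\varepsilon$;*
2. *$\rho_X$ has a density $e^{-V}$ with $\|\nabla^2V\|\le1$ everywhere;*
3. *$\rho_X$ is the image of the standard Gaussian measure under a $C_a$-Lipschitz map.*

By the third property, $\rho_X$ satisfies Poincaré and logarithmic Sobolev inequalities with constants independent of $n$.

For ranking variables the dimension can be avoided, because $n$ does not appear in Theorem 1 when $k=1$.

**Corollary 2.** *Let $\rho_X$ be regular, and suppose $K(x,x)\le1$ and $\|\partial_i^2K_x\|_K\le b$ for all $x$ and $i$. Let $0<\delta<1$ and $m\ge320\log(2n/\delta)$. One can compute numbers $N_1,\dots,N_n$ from the sample such that, with confidence $1-\delta$, for all $i$,*
$$\big|N_i-\|\partial_if_\rho\|_\rho\big|\le C\mathcal A_{\{i\}}\sqrt{\log m}+C\sqrt{b+\log m}\,\Big(\frac{\log(2n/\delta)}m\Big)^{1/4},$$
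*where $C$ is an absolute constant.*

**Remark 1.** The lower bounds use rank-one kernels constructed for the purpose. A particular kernel may allow a smaller factor. The densities in Theorem 3 are not claimed to be log-concave, and we do not determine the optimal factor for log-concave inputs.

**Remark 2.** We do not use the dimension-independent rate in [6, Theorem 2], which cannot hold as stated. The bandwidth there is at most $m^{-c}$ times the least distance between two inputs, for some $c>0$. With probability tending to one, this distance exceeds a negative power of $m$ [6, Lemma 9]. All Gaussian weights between distinct inputs are then smaller than any power of $m$. After polynomially many steps the output tends to zero, whatever $\nabla f_\rho$ is.

## 3. Structure of the Bilinear Form

The iteration (1.3) is associated with the nonsymmetric form
$$\mathcal B(u,v)=\int u\,(\lambda v-\Delta_Iv)\,d\rho_X .$$
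We bound it in the manner of Gårding's inequality and Céa's lemma. A similar pattern underlies the analysis of temporal difference learning [19]. The source of the exponent $1/4$ is the following lemma. For a density $p=e^{-V}$ on $\mathbb R^k$, the ratio $\Delta p/p$ is a sum of $k$ terms, but its size is only $\sqrt k$.

**Lemma 1.** *Let $p=e^{-V}$ be a probability density on $\mathbb R^k$ with $\|\nabla^2V\|\le1$. Put $\chi=\Delta p/p=|\nabla V|^2-\Delta V$. Then*
$$\mathbb E_p\,e^{3|\nabla V|^2/8}\le e^{3k/4},\qquad \mathbb E_p(|\chi|-\lambda)_+\le\lambda\eta^2 .$$

*Proof.* For $|t|\le1/2$, the map $x\mapsto x-t\nabla V(x)$ is a diffeomorphism of $\mathbb R^k$. Taylor's formula and the bound $\log(1-s)\ge-s-s^2$ for $|s|\le1/2$ give
$$V(x-t\nabla V)\le V-t|\nabla V|^2+\tfrac{t^2}2|\nabla V|^2,\qquad \log\det(\mathrm{Id}-t\nabla^2V)\ge-t\Delta V-t^2k .$$
Changing variables in $\int p=1$, we obtain
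$$\mathbb E_p\exp\big(t\chi-\tfrac{t^2}2|\nabla V|^2\big)\le e^{t^2k}.\tag{3.1}$$
Take $t=1/2$ and use $\Delta V\le k$. This proves the first assertion. By Jensen's inequality, $\mathbb E_pe^{s|\nabla V|^2}\le e^{2sk}$ for $0\le s\le3/8$.

For $|t|\le1/4$, the Cauchy–Schwarz inequality and (3.1) at $2t$ yield
$$\mathbb E_pe^{t\chi}\le\big(\mathbb E_pe^{2t\chi-2t^2|\nabla V|^2}\big)^{1/2}\big(\mathbb E_pe^{2t^2|\nabla V|^2}\big)^{1/2}\le e^{4t^2k}.$$
Choose $t=\frac14\min\{1,\sqrt{\ell/k}\}$, so that $t\lambda=3\ell$ and $4t^2k\le\ell/4$. Since $s_+\le e^{ts}/(et)$,
$$\mathbb E_p(|\chi|-\lambda)_+\le\frac2{et}\,e^{-t\lambda+4t^2k}\le\frac\lambda{3\ell}\,e^{-2\ell}\le\lambda\eta^2 .\qquad\square$$

**Theorem 4.** *Let $\rho_X$ be regular. Suppose $|u|,|v|\le2$, $v\in C^2$, and $\|u\|_I$, $\|v\|_I$, $\|\Delta_Iv\|_\rho$ are finite. Then*
$$\mathcal B(u+v,v)\ge\tfrac12\|v\|_I^2-6\lambda\,(\|u\|_I^2+\eta^2).\tag{3.2}$$

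*Proof.* Both sides of (3.2) are affine in $\rho_X$. We may therefore condition on the mixture component and on the variables outside $I$. It remains to treat one density $p=e^{-V}$ on $\mathbb R^k$ with $\|\nabla^2V\|\le1$. In this proof, norms and expectations refer to $p$.

By Lemma 1, $|\nabla V|$ has all moments. Hence the fields $pu\nabla v$, $pv\nabla v$, $puv\nabla V$ and $pv^2\nabla V$ are integrable and have integrable divergence. Each divergence thus has integral zero. In particular,
$$-\mathbb E[u\Delta v]=\mathbb E[\nabla u\cdot\nabla v]-\mathbb E[u\nabla V\cdot\nabla v],\qquad \mathbb E[\nabla(uv)\cdot\nabla V]=\mathbb E[uv\chi],$$
and the same holds with $v$ in place of $u$. Combining these identities gives
$$\mathcal B(v,v)=\|\nabla v\|^2+\mathbb E[(\lambda-\chi/2)v^2],\tag{3.3}$$
$$\mathcal B(u,v)=\mathbb E[\nabla u\cdot(\nabla v+v\nabla V)]+\mathbb E[(\lambda-\chi)uv].\tag{3.4}$$

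We also need an inequality familiar from the analysis of Langevin algorithms [4]. We have
$$\|v\nabla V\|^2=\mathbb E[2v\nabla v\cdot\nabla V+v^2\Delta V]\le\tfrac12\|v\nabla V\|^2+2\|\nabla v\|^2+k\|v\|^2,$$
so $\|v\nabla V\|\le2\|\nabla v\|+\sqrt{2k}\,\|v\|$.

In (3.3) and (3.4), bound $|\chi|$ by $\lambda+(|\chi|-\lambda)_+$ and apply Lemma 1. This gives
$$\mathcal B(u+v,v)\ge\|\nabla v\|^2+\frac\lambda2\|v\|^2-3\|\nabla u\|\|\nabla v\|-\sqrt{2k}\,\|\nabla u\|\|v\|-2\lambda\|u\|\|v\|-6\lambda\eta^2 .$$
The three products are at most, respectively,
$$\tfrac12\|\nabla v\|^2+\tfrac92\|\nabla u\|^2,\qquad \tfrac\lambda8\|v\|^2+\tfrac{4k}\lambda\|\nabla u\|^2,\qquad \tfrac\lambda4\|v\|^2+4\lambda\|u\|^2 .$$
Since $\lambda\ge9\sqrt k$, we have $\lambda/8\ge1/2$ and $9/2+4k/\lambda\le\lambda$. This proves (3.2). $\square$

## 4. Sample Error

The sample error is controlled by the regret argument of Zinkevich [21], which does not require $\mathcal B$ to be symmetric.

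**Lemma 2.** *Under (1.1), for every $F$ with $\|F\|_K\le1$,*
$$\frac1m\sum_{t=1}^m\mathbb E\,\mathcal B(f_\rho-F_t,F-F_t)\le\frac{2(\lambda+b)}{\sqrt m}.$$

*Proof.* Put $G_t=(y_t-F_t(x_t))(\lambda K_{x_t}-\Delta_IK_{x_t})$. Since $|F_t|\le1$, we have $\mathbb E\|G_t\|_K^2\le4(\lambda+b)^2$. Given the first $t-1$ observations, $\langle G_t,F-F_t\rangle_K$ has mean $\mathcal B(f_\rho-F_t,F-F_t)$.

The map $P$ is the projection onto a convex set containing $F$. Hence
$$\|F_{t+1}-F\|_K^2\le\|F_t-F\|_K^2-2\gamma\langle G_t,F-F_t\rangle_K+\gamma^2\|G_t\|_K^2 .$$
Take expectations and sum over $t$. The average in the statement is at most $1/(2\gamma m)+2\gamma(\lambda+b)^2$, and (1.2) gives the result. $\square$

## 5. Amplification of the Approximation Error

Our lower bounds randomize the input law and the regression function together, as Robins et al. [17] do for semiparametric functionals. The sample then appears to come from an averaged model. Its regression function $D$ is a conditional expectation of functions with small Sobolev norm. We arrange that $D$ nevertheless has a large gradient.

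Lemma 3 turns such a construction into a lower bound. Lemmas 4 and 6 provide the functions $D$ for Theorems 2 and 3. In this section, $c$ and $C$ are positive absolute constants that may change from line to line.

**Lemma 3.** *Let $\rho_*$ have a $C^1$ regression function $D$ with $0<\int|\nabla D|^4d\rho_*<\infty$. Let $\pi_0,\pi_1$ be priors such that $f_\rho=D$ under $\pi_0$ and $\|\nabla f_\rho\|_\rho\le\varepsilon_1$ under $\pi_1$. Suppose both mixtures $\int\rho^{m+1}d\pi_j(\rho)$ are within total variation distance $\tau$ of $\rho_*^{m+1}$, where*
$$64\,\tau\int|\nabla D|^4\,d\rho_*\le\|\nabla D\|_{\rho_*}^4 .\tag{5.1}$$
*Then every estimator based on $m$ observations satisfies $\operatorname{Err}(\vec f^{\,\mathbf z},\rho)\ge\frac13\|\nabla D\|_{\rho_*}-\varepsilon_1$ with positive probability under one of the priors.*

*Proof.* Let $x$ be the input of the last observation, and let $\mathbf z$ consist of the other $m$. Put
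$$L_0=\min\{|\vec f^{\,\mathbf z}(x)-\nabla D(x)|^2,|\nabla D(x)|^2\},\qquad L_1=\min\{|\vec f^{\,\mathbf z}(x)|^2,|\nabla D(x)|^2\}.$$
Then $L_0+L_1\ge\frac12|\nabla D(x)|^2$. So some $L_j$ has mean at least $\frac14\|\nabla D\|_{\rho_*}^2$ under $\rho_*^{m+1}$.

By coupling and the Cauchy–Schwarz inequality, passing to the $j$th mixture lowers this mean by at most $(\tau\int|\nabla D|^4d\rho_*)^{1/2}$. By (5.1), the mean is still at least $\frac18\|\nabla D\|_{\rho_*}^2$. Given $\rho$, the point $x$ has law $\rho_X$ and is independent of $\mathbf z$. The claim follows directly if $j=0$, and from the triangle inequality if $j=1$. $\square$

The first construction is a random code near its decoding threshold, in the setting of Poltyrev [16], together with a uniform background.

**Lemma 4.** *Let $e^{-n}\le\varepsilon\le1/2$ and $\alpha=\varepsilon^2/4$. There are cubes $Q\subset\mathbb R^n$ of arbitrarily large volume, and points $\theta_1,\dots,\theta_N\in Q$, with the following property. Let $\xi\in\{0,1\}$ have mean $\alpha$. Let $\theta$ be uniform on $Q$ if $\xi=1$, and uniform on the list $\theta_1,\dots,\theta_N$ if $\xi=0$. Then $x=\theta+g$ and $D(x)=\mathbb E[\xi\mid x]$ satisfy*
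$$\mathbb E|\nabla D(x)|^2\ge c\,\varepsilon^2\sqrt{n\log(1/\varepsilon)} .$$

*Proof.* Define $R$ by $\operatorname{Prob}(|g|>R)=\alpha$. The median $R_0$ of $|g|$ lies in $[\sqrt n/2,\sqrt n]$. Gaussian concentration gives $0<R-R_0\le\sqrt{2\log(1/(2\alpha))}$. Hence $n/4\le R^2\le Cn$.

Let $H$ be the density of $|g|$ at $R$, divided by $\alpha$. This is the derivative at $R$ of $t\mapsto-\log\operatorname{Prob}(|g|>t)$. That function is convex, because $|g|$ has a log-concave density. Therefore
$$H\ge\frac{\log(1/(2\alpha))}{R-R_0}\ge\sqrt{\log(1/\varepsilon)} .$$
The density at $R+t$ is at least $e^{-Rt-t^2/2}$ times the density at $R$, so $H\le R+1$.

Let $\varphi$ be the Gaussian density and $\varphi_R$ its value at radius $R$. Let $B_R$ be a ball of radius $R$. Then
$$\varrho:=\frac{\varphi_R|B_R|}{\alpha}=\frac{RH}n\quad\text{satisfies}\quad c\sqrt{\frac{\log(1/\varepsilon)}n}\le\varrho\le C .\tag{5.2}$$

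Take $N$ large and $|Q|=N\alpha/\varphi_R$. Draw $\theta_1,\dots,\theta_N$ independently and uniformly from $Q$. Put
$$h(x)=\int_Q\varphi(x-\theta)\,d\theta,\qquad S(x)=\sum_{j=1}^N\frac{\varphi(x-\theta_j)}{\varphi_R},\qquad U=h+(1-\alpha)S .$$
The density of $x$ is $\alpha U/|Q|$, and $D=h/U$.

Fix a point $x$ whose ball of radius $R$ lies in $Q$. Then $1-\alpha\le h(x)\le1$. Let $E_j$ be the event that

- $2^{-1/n}R\le|\theta_j-x|\le R$,
- no other point of the list lies in this ball, and
- the other points contribute at most $4$ to $S(x)$.

Each point falls in the ball with probability $\varrho/N$, and in the shell with half that probability. Given the first two conditions, the contribution of the other points has mean at most $1/(1-\varrho/N)\le2$. The events $E_j$ are disjoint, and Markov's inequality gives
$$\sum_j\operatorname{Prob}(E_j)\ge\frac\varrho4\Big(1-\frac\varrho N\Big)^{N-1}\ge c\varrho .$$

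On $E_j$ we have $1\le\varphi(x-\theta_j)/\varphi_R\le C$, since $R^2\le Cn$. Thus $1/2\le U(x)\le C$. The reflection $\theta_j\mapsto2x-\theta_j$ preserves $E_j$, its measure, and $U(x)$. In $\nabla D=\nabla h/U-h\nabla U/U^2$, it changes only the sign of the term
$$\frac{(1-\alpha)h(x)}{U(x)^2}\,\frac{\varphi(x-\theta_j)}{\varphi_R}\,(x-\theta_j),$$
whose length is at least $cR$. So the mean of $U(x)|\nabla D(x)|^2$ over the list is at least $c\varrho R^2$.

For large $N$, such points $x$ fill at least half of $Q$. Integrating over them, we find a list with $\mathbb E|\nabla D(x)|^2\ge c\alpha\varrho R^2$. Now apply (5.2). $\square$

For Theorem 3 the discrete code must be replaced by a smooth one. We use a random projection of a tensor power.

**Lemma 5.** *For each integer $q\ge1$ there is an integer $M_q$ with the following property. Let $n_1\ge2$ and $n_2\ge M_qn_1$. Let $W$ be an $n_2\times n_1^q$ matrix of independent standard Gaussian entries, and put*
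$$\Phi(s)=\frac{Ws^{\otimes q}}{|Ws^{\otimes q}|},\qquad s\in\mathbb R^{n_1}\setminus\{0\}.$$
*With probability at least $1-e^{-n_1}$, the map $\Phi$ is well defined and smooth, its first two derivatives on $\{|s|\ge1/4\}$ are bounded in operator norm by a constant depending only on $q$, and for all unit vectors $s,t$,*
$$|\langle\Phi(s),\Phi(t)\rangle-\langle s,t\rangle^q|\le\tfrac1{20},\qquad |\Phi(s)-\Phi(t)|\le3\sqrt q\,|s-t| .\tag{5.3}$$

*Proof.* Put $A=W/\sqrt{n_2}$. On product tensors $T=s_1\otimes\dots\otimes s_q$ and $T'=t_1\otimes\dots\otimes t_q$, the expression $\langle AT,AT'\rangle-\langle T,T'\rangle$ is a $2q$-linear form. Its norm is at most twice its maximum modulus over a product of $1/(4q)$-nets of the sphere. This product has at most $(9q)^{2qn_1}$ points.

At each point, Bernstein's inequality bounds the probability of a modulus above $1/(200q)$ by $2e^{-cn_2/q^2}$. So if $M_q$ is large, the form has norm at most $1/(100q)$ with the stated probability.

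On this event $|AT|^2\in[0.99,1.01]$ for every unit product tensor $T$. This gives the first part of (5.3). It also gives the derivative bounds, since the first two derivatives of $s^{\otimes q}$ are sums of at most $q^2$ product tensors.

Along a unit tangent vector of the sphere, the derivative of $s^{\otimes q}$ is a sum of $q$ orthonormal product tensors. Its image under $A$ has squared length at most $1.01q$. Normalizing, and passing from geodesic to Euclidean distance, gives the second part of (5.3). $\square$

The next lemma uses the discontinuous recovery threshold familiar from spiked tensor models [15]. Isoperimetry was used to study decoding thresholds in [18]. We prove the facts that we need directly.

**Lemma 6.** *There is an odd integer $\nu$ such that the following holds for all $d\ge C$ and $M_\nu d\le n_2\le2M_\nu d$. Let $\Phi:S^{d-1}\to S^{n_2-1}$ satisfy the conclusions of Lemma 5 with $q=\nu$. Then there are $r\in[200\sqrt d,200\sqrt{\nu d}]$ and a smooth $C$-Lipschitz function $u:\mathbb R^{n_2}\to[-1,1]$ such that, for $s$ uniform on $S^{d-1}$,*
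$$\theta=r\Phi(s),\qquad x=\theta+g,\qquad D(x)=\mathbb E[u(\theta)\mid x]$$
*satisfy $\mathbb E|\nabla D(x)|^2\ge c\sqrt d$. Moreover, $|\nabla D|\le r$ and $|\Delta D|\le2r^2$ everywhere.*

*Proof.* Write $r=\beta\sqrt d$, and let $\Pi_x$ be the conditional law of $s$ given $x$. Its density at $t$ is proportional to $e^{r\langle x,\Phi(t)\rangle}$. For any $|u|\le1$, differentiation gives
$$\nabla D=\operatorname{Cov}(u(\theta),\theta\mid x),\qquad \Delta D=\mathbb E\big[(u(\theta)-D)\,|\theta-\mathbb E[\theta\mid x]|^2\,\big|\,x\big].\tag{5.4}$$
This proves the last assertion.

*Step 1: $\Pi_x$ has almost no mass at intermediate distances from $s$.* Given $(s,g)$, the density of $\Pi_x$ is proportional to
$$\exp\big(-\tfrac{r^2}2|\Phi(t)-\Phi(s)|^2+r\langle g,\Phi(t)-\Phi(s)\rangle\big).$$
Let $2\le R\le2\sqrt\nu$. By (5.3) and the Sudakov–Fernique inequality [20], the supremum of $\langle g,\Phi(t)-\Phi(s)\rangle$ over $|t-s|\le R/\sqrt\nu$ has mean at most $3R\sqrt d$. This supremum is a $3R$-Lipschitz function of $g$. Hence, with probability at least $1-2e^{-2d}$, the process is bounded in modulus by $9R\sqrt d$ on that cap.

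By (5.3), and because $\nu$ is odd, the quantity $\frac12|\Phi(t)-\Phi(s)|^2$ is at most $0.05$ when $|t-s|\le1/(10\sqrt\nu)$, and at least $0.3$ when $|t-s|>1/\sqrt\nu$. The cap of radius $R/\sqrt\nu$ is covered by $(30R)^d$ caps of radius $1/(10\sqrt\nu)$. So on the above event, for $\beta\ge100R$,
$$\Pi_x\{t:1<\sqrt\nu\,|t-s|\le R\}\le(30R)^d\,e^{-\beta^2d/4+18R\beta d}\le e^{-d}.\tag{5.5}$$

*Step 2: choice of a critical amplitude.* Let $\psi(v)=\min\{1,(2-v)_+\}$ and
$$w(s,g)=\int\psi(\sqrt\nu\,|t-s|)\,d\Pi_x(t).$$
For $\beta=200\sqrt\nu$, (5.5) with $R=2\sqrt\nu$ shows that $\mathbb Ew>1/2$.

Now let $\beta=200$ and draw $t$ from $\Pi_x$. The mutual information of $s$ and $t$ is at most that of $s$ and $x$, which is at most $r^2/2$. A cap of radius $2/\sqrt\nu\le1$ has measure at most $(2/\sqrt\nu)^{d-1}$. Fano's inequality therefore gives
$$\mathbb Ew\le\operatorname{Prob}\big(|t-s|\le2/\sqrt\nu\big)\le\frac{r^2/2+\log2}{(d-1)\log(\sqrt\nu/2)}<\frac12$$
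if $\nu$ is a sufficiently large absolute constant. Fix such an odd $\nu$. By continuity, we can fix $\beta\in[200,200\sqrt\nu]$ with $\mathbb Ew=1/2$.

*Step 3: $w$ takes intermediate values with probability at least $c/\sqrt d$.* By (5.3) and (5.4), $w$ is Lipschitz, with $|\nabla_gw|\le r$ and $|\nabla_sw|\le\sqrt\nu(1+3r^2)$. The $L^1$ Poincaré inequalities for the sphere and for Gaussian measure, which follow from isoperimetry [10], give
$$\mathbb E|Y-\mathbb EY|\le C\,\mathbb E\big(|\nabla_gY|+d^{-1/2}|\nabla_sY|\big)$$
for Lipschitz functions $Y(s,g)$. Let $Y$ be $w$ truncated to $[1/4,3/4]$, and let $E=\{1/4<w<3/4\}$. The right side is at most $C\sqrt d\,\operatorname{Prob}(E)$.

If $\operatorname{Prob}(E)\le1/10$, then $\mathbb Ew=1/2$ forces both $\{w\le1/4\}$ and $\{w\ge3/4\}$ to have probability at least $1/4$. The left side is then at least $1/8$. In either case, $\operatorname{Prob}(E)\ge c/\sqrt d$.

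*Step 4: choice of $u$.* Intersect $E$ with the event in (5.5) for $R=2$. The intersection $E'$ still has probability at least $c/\sqrt d$. On $E'$, the sets $\{\sqrt\nu|t-s|\le1\}$ and $\{\sqrt\nu|t-s|>2\}$ both have $\Pi_x$-measure at least $1/5$.

Put $\kappa(t)=\langle\Phi(t),\Phi(s)\rangle$. By (5.3), $\kappa\ge0.45$ on the first set and $\kappa\le0.2$ on the second. Thus on $E'$,
$$\operatorname{Cov}_{\Pi_x}(e^{\kappa-1},\kappa)=\frac12\iint\big(e^{\kappa(t)-1}-e^{\kappa(t')-1}\big)\big(\kappa(t)-\kappa(t')\big)\,d\Pi_x(t)\,d\Pi_x(t')\ge c,\tag{5.6}$$
because the integrand is nonnegative.

Let $\omega$ be standard Gaussian in $\mathbb R^{n_2}$ and let $\vartheta$ be uniform on $[0,2\pi]$. Put $u_{\omega,\vartheta}(\theta)=\cos(\langle\omega,\theta\rangle/r+\vartheta)$, and let $D_{\omega,\vartheta}$ be its conditional expectation given $x$. We have
$$e^{\kappa(t)-1}=2\,\mathbb E_{\omega,\vartheta}\big[u_{\omega,\vartheta}(r\Phi(t))\,u_{\omega,\vartheta}(r\Phi(s))\big].$$
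By (5.4), the covariance in (5.6) is therefore at most $(2/r)\,\mathbb E_{\omega,\vartheta}|\nabla D_{\omega,\vartheta}(x)|$. It follows that
$$\mathbb E_{\omega,\vartheta}\,\mathbb E|\nabla D_{\omega,\vartheta}(x)|^2\ge c\,r^2\operatorname{Prob}(E')\ge c\sqrt d .$$
The event $|\omega|>2\sqrt{n_2}$ contributes at most $r^2e^{-n_2/2}$. So some pair with $|\omega|\le2\sqrt{n_2}$ gives the required bound. Its Lipschitz constant is $|\omega|/r\le C$. $\square$

## 6. Proofs of the Main Results

**Proof of Theorem 1.** Fix $F$ with $\|F\|_K\le1$. Apply Theorem 4 to $u=f_\rho-F$ and $v=F-F_t$, average over $t$, and use Lemma 2. By convexity,
$$\mathbb E\|F-F^{\mathbf z}\|_I^2\le12\lambda\big(\|f_\rho-F\|_I^2+\eta^2\big)+\frac{4(\lambda+b)}{\sqrt m}.$$
Now use $\|f_\rho-F^{\mathbf z}\|_I^2\le2\|f_\rho-F\|_I^2+2\|F-F^{\mathbf z}\|_I^2$ and $\lambda\ge2$, and take the infimum over $F$. $\square$

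**Proof of Corollary 1.** Here $\lambda=12\sqrt{n\log(1/\varepsilon)}\ge9\sqrt n$. The bound of Theorem 1 is at most $(50+8+18)\lambda\varepsilon^2$, and $76\cdot12<31^2$. $\square$

**Proof of Corollary 2.** Form $L=\lceil8\log(2n/\delta)\rceil$ disjoint groups of observations, each with two halves of size $\mu=\lfloor m/(2L)\rfloor\ge16$. In each group, run (1.3) on the first half with $I=\{i\}$ and $\eta=\mu^{-1/4}$. Then $\lambda\le C\log m$. Compute the empirical $L^2$ norm of $\partial_iF^{\mathbf z}$ on the second half.

Since $|F^{\mathbf z}|\le1$ and $|\partial_i^2F^{\mathbf z}|\le b$, Taylor's formula gives $|\partial_iF^{\mathbf z}|^2\le4b$. So the mean squared difference between the empirical and the true norm is at most $4b/\sqrt\mu$. By Theorem 1 and Markov's inequality, each group attains the asserted accuracy with probability at least $3/4$.

Let $N_i$ be the median over the groups. By Hoeffding's inequality it fails with probability at most $e^{-L/8}\le\delta/n$. A union bound completes the proof. $\square$

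**Proof of Theorem 2.** Take the model of Lemma 4. Let $y\in\{-1,1\}$ have conditional mean $\xi$ given $(\xi,\theta,g)$, and let $\rho_*$ be the law of $(x,y)$. Its regression function is $D$. Put $K(x,x')=D(x)D(x')$. The unit ball of $\mathcal H_K$ is $\{tD:|t|\le1\}$, and $\|\Delta K_x\|_K=|\Delta D(x)|$. The gradient $\nabla D=\operatorname{Cov}(\xi,\theta\mid x)$ is bounded.

We need moment bounds that do not depend on $Q$. Let $p$ be the density of $x$. Both $p$ and $Dp$ are convolutions of $\varphi$ with measures dominated by the law of $\theta$. Hence their gradients are bounded by $p\,\mathbb E[\,|g|\mid x]$, and their Laplacians by $p\,\mathbb E[\,||g|^2-n|\mid x]$. The product rule gives
$$|\nabla D|\le2\,\mathbb E[\,|g|\mid x],\qquad |\Delta D|\le2\,\mathbb E[\,||g|^2-n|\mid x]+4\,\mathbb E[\,|g|^2\mid x].$$
Thus $\|\Delta D\|_{\rho_*}\le10n$, and all moments of $\nabla D$ and $\Delta D$ under $\rho_*$ are bounded independently of $Q$.

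Let $\pi_0$ be the point mass at $\rho_*$, for which $\mathcal A=0$. To construct $\pi_1$, draw $\omega_1,\dots,\omega_J$ independently and uniformly from $Q$. In the law of $\theta$, replace the uniform measure on $Q$ by the empirical measure of these points. Let $\rho_X$ be the resulting law of $\theta+g$. Let $y\in\{-1,1\}$ have regression function
$$f_\rho(x)=\min\Big\{1,\Big(2-\frac1M\min_j|x-\omega_j|\Big)_+\Big\}.$$
We first choose $M$ and $J$ large, and then choose $|Q|$ large.

Among $m+1$ observations, no $\omega_j$ is used twice and $f_\rho(x_i)=\xi_i$ for all $i$, except with probability at most
$$\frac{(m+1)^2}J+(m+1)\Big(\operatorname{Prob}(|g|>M)+\frac{J|B_{2M}|}{|Q|}\Big).$$
Outside this event the observations can be coupled with a sample from $\rho_*^{m+1}$. So the total variation distance can be made arbitrarily small.

We have $|\nabla f_\rho|\le1/M$. Also, $(\|f_\rho\|_\rho^2-\alpha)_+$ has mean at most $J|B_{2M}|/|Q|$. The quantity $\|\Delta D\|_\rho^2$ has mean $\|\Delta D\|_{\rho_*}^2$ and variance at most $J^{-1}\int|\Delta D|^4d\rho_*$. Therefore
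$$\|f_\rho\|_\rho^2+\|\nabla f_\rho\|_\rho^2\le\varepsilon^2\qquad\text{and}\qquad\|\Delta D\|_\rho\le20n$$
hold with probability arbitrarily close to one. Let $\pi_1$ be the law of $\rho$ conditioned on this event. Comparison with $F=0$ gives $\mathcal A\le\varepsilon$ under $\pi_1$.

Our choices can ensure (5.1), because the moment bounds and the bound of Lemma 4 are uniform in $Q$. Lemma 3, with $\varepsilon_1=1/M$ sufficiently small, and Lemma 4 now prove the theorem. $\square$

**Proof of Theorem 3.** In this proof, constants may depend on $a$, and $n$ is large. Put
$$q=4a+20,\qquad n_1=\Big\lfloor\frac n{1+M_\nu M_q}\Big\rfloor,\qquad d=M_qn_1,\qquad n_2=n-n_1 .$$
Then $n_1$, $d$ and $n_2$ are of order $n$, and $M_\nu d\le n_2\le2M_\nu d$. Fix $\Phi,r,u,D$ as in Lemma 6. Write $x=(x',x'')\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, and regard $D$ as a function of $x$ through $x''$.

Let $\Psi:\mathbb R^{n_1}\setminus\{0\}\to S^{d-1}$ be the random map of Lemma 5 with power $q$, conditioned on the conclusions of that lemma. This map is the hidden parameter of both priors.

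*The input laws.* Choose a smooth function $\zeta_0$ with values in $[0,1]$, equal to $1$ on $[1/2,2]$ and supported in $[1/4,4]$. Choose a smooth function $\zeta_1$ with values in $[0,1]$ and $|\zeta_1'|\le2$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With $M=800\sqrt\nu$, define
$$\Theta(x')=r\,\zeta_0\Big(\frac{|x'|}{\sqrt{n_1}}\Big)\Phi(\Psi(x')),\qquad \zeta(x'')=\zeta_1\Big(\frac{|x''|}{M\sqrt n}\Big),$$
$$T(x)=\big(x',\,x''-\zeta(x'')\Theta(x')\big).$$

Call a map *tame* if its values and its first two derivatives are bounded, in operator norm, by a constant independent of $n$. Products and inner products of tame maps are tame. By Lemma 5 and the chain rule, the maps
$$\Theta/\sqrt n,\qquad \zeta,\qquad \zeta x''/\sqrt n,\qquad \sqrt n\,\nabla\zeta$$
are tame functions of $x/\sqrt n$. In particular, $\Theta$ has a bounded Lipschitz constant.

Since $|\Theta||\nabla\zeta|\le1/2$, the map $x''\mapsto\zeta(x'')\Theta(x')$ is a contraction with ratio at most $1/2$. So $T$ is a diffeomorphism, and $T^{-1}$ has a bounded Lipschitz constant.

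Let $\rho_X$ be the image of the standard Gaussian measure under $T^{-1}$. Its density is $e^{-V}$, where, up to an additive constant,
$$V=\tfrac12|x|^2-\zeta\langle x'',\Theta\rangle+\tfrac12\zeta^2|\Theta|^2-\log\big(1-\langle\nabla\zeta,\Theta\rangle\big).$$
This has the form $\frac12|x|^2+nU_1(x/\sqrt n)+U_2(x/\sqrt n)$ with $U_1$ and $U_2$ tame. Hence $\|\nabla^2V\|$ is bounded by a constant.

*The regression functions.* Let $y\in\{-1,1\}$. Under $\pi_0$ take $f_\rho=\sigma D$, and under $\pi_1$ take $f_\rho(x)=\sigma u(\Theta(x'))$. Here $\sigma\in(0,1]$ is a small constant multiple of $\varepsilon$, chosen so that $f_\rho^2+|\nabla f_\rho|^2\le\varepsilon^2$ under $\pi_1$. For the kernel $K=D\otimes D$, we then have $\mathcal A\le\varepsilon$ under both priors.

*The averaged model.* Under $\rho_*$, let $x'$ be standard Gaussian, let $s$ be an independent uniform point of $S^{d-1}$, and put $x''=r\Phi(s)+g$. Let $y\in\{-1,1\}$ have conditional mean $\sigma u(r\Phi(s))$. Then $f_{\rho_*}=\sigma D$.

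Consider $m+1$ observations with inputs $T^{-1}(x_i',g_i)$, where the $(x_i',g_i)$ are standard Gaussian. Put $e_i=x_i'/|x_i'|$. Except with probability at most $Ce^{-c\sqrt n}$,
$$\tfrac12\le\frac{|x_i'|}{\sqrt{n_1}}\le2,\qquad |g_i|\le2\sqrt n,\qquad |\langle e_i,e_j\rangle|\le n_1^{-1/4}\quad(i\ne j).$$
On this event both cutoffs equal $1$, and $x_i''=r\Phi(\Psi(x_i'))+g_i$.

Remove the conditioning on the Gaussian matrix $W$ defining $\Psi$, at a cost of $e^{-n_1}$ in total variation. Given the $x_i'$, the array $(We_i^{\otimes q})_i$ consists of $d$ independent Gaussian rows with covariance $\Gamma_{ij}=\langle e_i,e_j\rangle^q$. Its relative entropy with respect to an array of independent standard entries is at most
$$d\,\|\Gamma-\mathrm{Id}\|_{\mathrm{HS}}^2\le d\,(m+1)^2n_1^{-q/2}\le Cn^{-9}.$$
By Pinsker's inequality, we may replace the points $\Psi(x_i')$ by independent uniform points $s_i$. The total cost of these replacements is $\tau\le n^{-2}$.

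After the replacement, both priors give exactly $\rho_*^{m+1}$, because the law of a $\{-1,1\}$-valued output is determined by its mean. Lemma 6 gives $|\nabla D|^2\le Cn$ and $\|\nabla D\|_{\rho_*}^2\ge c\sqrt n$, so (5.1) holds for large $n$. Lemma 3 yields
$$\operatorname{Err}(\vec f^{\,\mathbf z},\rho)\ge c\,\sigma n^{1/4}-\varepsilon\ge c'\,n^{1/4}\varepsilon .$$

Finally, dilate the input space by a sufficiently large constant $L\ge1$. This divides $\nabla^2V$ and $\Delta D$ by $L^2$, so that $\|\nabla^2V\|\le1$ and $|\Delta D|\le n$. It does not increase $\mathcal A$. It multiplies the Lipschitz constant of the transport map by $L$ and divides the lower bound by $L$. This proves Theorem 3. $\square$

**Remark 3.** Lemma 6 exhibits a bounded function whose gradient has $L^2$ norm of order at least $n^{1/4}$. The same exponent occurs in Ball's bound [1] on the Gaussian surface area of convex sets. We do not use that bound.
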